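\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hth}{\widehat\theta^{(m)}}

\begin{document}
\begin{frontmatter}

\title{An Elementary Proof of the Quasi-Monte Carlo Generalization Rate for Deep Backward Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

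\begin{abstract}
Ouyang, Xiao and Wang showed that deep backward dynamic programming (DBDP), trained on $m$ scrambled Sobol' points, has mean generalization error $O(m^{-1+\varepsilon})$ for nonlinear heat and Black--Scholes equations. Their proof rests on a quadrature theorem for unbounded integrands, which is obtained by truncation and the Koksma--Hlawka inequality. We derive the same rate directly from the defining properties of the points. The loss is a superposition of indicators of orthants, and the mean error on one orthant follows from counting points in dyadic boxes. No truncation, Hardy--Krause variation or star discrepancy bound is needed, and the estimate holds for every $m$. We also state the smoothness hypothesis that is implicit in the original proof, and show by a separate example that Lipschitz continuity cannot replace it.
\end{abstract}

\end{frontmatter}

\section{Introduction}

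Many problems in finance and stochastic control lead to a nonlinear parabolic partial differential equation (PDE)
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
\partial_t u+\mathscr{A}u+f(t,x,u,\Sigma^\top D_xu)&=0 &&\text{on }[0,T)\times\R^d,\\
u(T,\cdot)&=g &&\text{on }\R^d,
\end{aligned}\right.
\end{equation}
where $\mathscr{A}$ generates a diffusion with diffusion matrix $\Sigma$. Pardoux and Peng~\cite{pardoux92} represented its solution by a backward stochastic differential equation. Neural network solvers built on this representation include the deep BSDE method~\cite{han2018} and the deep backward dynamic programming (DBDP) scheme of Hur\'e et al.~\cite{hure2020}.

Each step of DBDP minimizes an expected loss, which in practice is replaced by an average over $m$ points. The resulting excess loss is the generalization error. Ouyang, Xiao and Wang~\cite[Theorem~4]{oxw2024} showed that quasi-Monte Carlo (QMC) sampling with scrambled Sobol' points makes its mean $O(m^{-1+\varepsilon})$, whereas their bound for Monte Carlo (MC) sampling is $O(m^{-1/2+\varepsilon})$. This paper gives a simpler proof of their QMC theorem.

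The difficulty is that the loss is unbounded, so the Koksma--Hlawka inequality does not apply, and that the quadrature error must be controlled for all networks at once. Two solutions are available. Xiao et al.~\cite{xiao2023}, who treat linear equations, use the low variation extension of Sobol'~\cite{sobol1973} and Owen~\cite{owen2006}. The proof in~\cite{oxw2024} uses the smoothed projection of Ouyang, Wang and He~\cite{owh2023}. Both construct a bounded substitute for the integrand, estimate its Hardy--Krause variation, estimate the cost of the substitution, combine the Koksma--Hlawka inequality with a star discrepancy bound, and finally tune the cutoff to $m$. The variance estimates of He et al.~\cite{he2023} and Liu~\cite{liu2024} also cover unbounded integrands, but concern one integrand at a time.

Our proof has none of these five steps. By the fundamental theorem of calculus, the loss is an integral of indicators of orthants pointing away from the origin, with weights that grow at most exponentially. A counting argument shows that the \emph{mean} quadrature error on an orthant of probability $p$ is $O(m^{-1+\varepsilon}p^{\varepsilon})$. The factor $p^\varepsilon$ has Gaussian decay and absorbs the weights. Both ingredients have classical sources. The integral representation underlies the Hlawka--Zaremba identity~\cite{hlawka1961,zaremba1968} and the extension in~\cite{sobol1973,owen2006}; see Hickernell et al.~\cite{hsw2004} for unbounded domains. Splitting a box dyadically is the usual starting point of discrepancy estimates~\cite{niederreiter1992}. The simplification comes from taking expectations box by box, before any summation or integration.

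The statement of~\cite[Theorem~4]{oxw2024} lists no smoothness hypothesis, but its proof uses that the functions from which the loss is built, among them $f$ and $g$, have polynomially bounded derivatives of every order. We require this only up to order $3d$. Some such hypothesis is necessary: we show that the rate can fail when $f$ and $g$ are merely Lipschitz.

Section~\ref{sec:pre} recalls the networks and the scheme. Section~\ref{sec:main} contains the whole proof of the rate, and Section~\ref{sec:conclusion} gives closing remarks. The Lipschitz counterexample, on which the proof does not depend, is in~\ref{app:lipschitz}.

\section{Deep learning for nonlinear PDEs}\label{sec:pre}

Fix times $0=t_0<\dots<t_N=T$. Let $(W_t)$ be a $d$-dimensional Brownian motion, and put $\Delta t_i=t_{i+1}-t_i$ and $\Delta W_{t_i}=W_{t_{i+1}}-W_{t_i}$. The diffusion $X$ with generator $\mathscr A$ starts from a point $\eta$ that is uniform on $[a,b]^d$ and independent of $(W_t)$. Scalar functions act on vectors coordinatewise.

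\subsection{Neural networks}

\begin{Definition}
A feedforward network is a map $A_k\circ\tanh\circ A_{k-1}\circ\dots\circ\tanh\circ A_1$ in which $A_1,\dots,A_k$ are affine. Its parameters are the coefficients of these affine maps.
\end{Definition}

We use two networks of fixed architecture, $\cU(\cdot;\theta):\R^d\to\R$ and $\cZ(\cdot;\theta):\R^d\to\R^d$. The vector $\theta$ lists the parameters of both and ranges over $\Theta=\{\theta:\|\theta\|_\infty\le R\}$, where $R>0$.

\subsection{The DBDP scheme}

The scheme of~\cite{hure2020} starts from $\widehat\cU_N=g$. For $i=N-1,\dots,0$ it forms the residual
\begin{equation}\label{eq:H}
H=\widehat\cU_{i+1}(X_{t_{i+1}})-\cU+f(t_i,X_{t_i},\cU,\cZ)\Delta t_i-\cZ^\top\Delta W_{t_i},
\end{equation}
with $\cU$ and $\cZ$ evaluated at $(X_{t_i};\theta)$. It then seeks $\theta\in\Theta$ minimizing the risk $\cL(\theta)=\E[H^2]$ and sets $\widehat\cU_i=\cU(\cdot;\theta)$. From now on $i$ is fixed, so $\widehat\cU_{i+1}$ is either $g$ or $\cU(\cdot;\vartheta)$ for some $\vartheta\in\Theta$.

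\section{Analysis of the generalization error}\label{sec:main}

\subsection{Problem setting}

Let $\mu\in\R^d$, and let $\sigma\in\R^{d\times d}$ have rows $\sigma_k$. The nonlinear heat and Black--Scholes equations are the cases of~\eqref{eq:pde} in which, respectively,
\begin{equation}\label{eq:models}
X_t=\eta+\mu t+\sigma W_t
\qquad\text{and}\qquad
X_{t,k}=\eta_k\exp\big\{(\mu_k-\tfrac12\|\sigma_k\|_2^2)t+\sigma_kW_t\big\},\quad 1\le k\le d.
\end{equation}
Put $s=3d$, let $W$ be a standard Gaussian vector in $\R^s$, and let $\Phi$ be the standard normal distribution function. As in~\cite{oxw2024}, the inputs of~\eqref{eq:H} are simulated by
\begin{equation}\label{eq:sim}
\eta=a+(b-a)\Phi(W_{1:d}),\quad W_{t_i}=\sqrt{t_i}\,W_{(d+1):2d},\quad \Delta W_{t_i}=\sqrt{\Delta t_i}\,W_{(2d+1):3d}.
\end{equation}
This defines a function $G$ with $H^2=G(W;\theta)$, so that $\cL(\theta)=\E[G(W;\theta)]$.

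\begin{Definition}
Let $\cP$ be the class of $C^s$ maps between Euclidean spaces whose partial derivatives of orders $0,\dots,s$ are polynomially bounded. For $A,B\ge0$, let $\cG(A,B)$ be the class of $h:\R^s\to\R$ such that, for every $\mathfrak u\subseteq\{1,\dots,s\}$, the derivative $\partial^{\mathfrak u}h=(\prod_{k\in\mathfrak u}\partial_k)h$ is continuous and satisfies $|\partial^{\mathfrak u}h(w)|\le Be^{A\|w\|_1}$.
\end{Definition}

The class $\cG(A,B)$ contains the class $\cG_e(A,B)$ of~\cite{oxw2024}, which is defined with the Euclidean norm.

\begin{Assumption}\label{ass:smooth}
The functions $g$ and $f(t_i,\cdot,\cdot,\cdot)$ belong to $\cP$.
\end{Assumption}

The first lemma is a routine growth check, of the kind made in~\cite{oxw2024,owh2023}. Treating the parameters as variables gives the uniformity at once.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass:smooth}, there are $A$ and $B$, independent of $\vartheta$, such that
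\begin{equation}\label{eq:growth}
G(\cdot;\theta)\in\cG(A,B)\qquad\text{for all }\theta\in\Theta.
\end{equation}
\end{lemma}

\begin{proof}
The class $\cP$ contains $\tanh$, $\Phi$ and all polynomial maps, and it is closed under composition by the chain rule. In particular, a network is in $\cP$ as a joint function of its input and its parameters. By~\eqref{eq:H}--\eqref{eq:sim}, we can therefore write
\[
G(w;\theta)=\Gamma(w,e^{\Lambda w},\theta,\vartheta)
\]
with $\Gamma\in\cP$ and a fixed matrix $\Lambda$. The inner map and its $w$-derivatives of order at most $s$ are bounded by $Ce^{C\|w\|_1}$, with one constant $C$ for all $\theta,\vartheta\in\Theta$. By the chain rule again, each $\partial^{\mathfrak u}G$ is bounded by a fixed polynomial in this quantity.
\end{proof}

\subsection{Scrambled Sobol' points}

A dyadic box is a product of $s$ intervals of the form $[j2^{-l},(j+1)2^{-l})\subseteq[0,1)$ with integers $j,l\ge0$. Let $y_1,y_2,\dots$ be the nested scrambled Sobol' sequence in dimension $s$. We use two of its properties.
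\begin{itemize}
\item[(P1)] Each $y_j$ is uniformly distributed on $(0,1)^s$.
\item[(P2)] There is an integer $\tau\ge0$ such that, almost surely, the following holds for every dyadic box $E$. When the sequence is cut into consecutive blocks of length $2^\tau/\vol(E)$, each block has exactly $2^\tau$ points in $E$.
\end{itemize}
Property (P2) is the definition of a $(\tau,s)$-sequence in base $2$, of which the Sobol' sequence is the standard example~\cite[Chapter~4]{niederreiter1992}. Nested scrambling preserves (P2) and produces (P1)~\cite{owen1995}.

For a Borel set $J\subseteq[0,1)^s$, write $\delta_m(J)=\frac1m\sum_{j=1}^m\one_J(y_j)-\vol(J)$. Call $J=J_1\times\dots\times J_s$ a \emph{corner box} if each $J_k$ is $(0,p_k)$ or $(1-p_k,1)$ for some $p_k\in(0,1]$.

\begin{lemma}\label{lem:box}
For every corner box $J$, every $m\ge1$ and every $\varepsilon\in(0,1]$,
\[
\E|\delta_m(J)|\le\frac{2^{\tau+1}}{(1-2^{-\varepsilon})^{s}}\,m^{-1+\varepsilon}\vol(J)^\varepsilon .
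\]
\end{lemma}

\begin{proof}
Let $E$ be a dyadic box. The complete blocks in (P2) contribute nothing to $m\delta_m(E)$, and the incomplete block contributes a difference of two numbers in $[0,2^\tau]$. Hence $|\delta_m(E)|\le2^\tau/m$. Also $\E|\delta_m(E)|\le2\vol(E)$ by (P1). Therefore
\begin{equation}\label{eq:dyadic}
\E|\delta_m(E)|\le2^{\tau+1}\min\{1/m,\vol(E)\}\le2^{\tau+1}m^{-1+\varepsilon}\vol(E)^\varepsilon.
\end{equation}
Up to endpoints, the binary expansion of $p_k$ splits $J_k$ into dyadic intervals of distinct lengths, none exceeding $p_k$. The $\varepsilon$-th powers of these lengths sum to at most $p_k^\varepsilon/(1-2^{-\varepsilon})$. Taking products, we split $J$, up to a null set, into countably many dyadic boxes $E$ with $\sum_E\vol(E)^\varepsilon\le(1-2^{-\varepsilon})^{-s}\vol(J)^\varepsilon$. By (P1), the null set almost surely contains no $y_j$. Summing~\eqref{eq:dyadic} over these boxes proves the lemma.
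\end{proof}

\subsection{The rate of the mean error for QMC}

Put $w_j=\Phi^{-1}(y_j)$, and define the empirical risk and the quadrature error by
\[
\widehat\cL^{(m)}(\theta)=\frac1m\sum_{j=1}^mG(w_j;\theta),\qquad
e_m(h)=\frac1m\sum_{j=1}^mh(w_j)-\E[h(W)].
\]
Let $\theta^*$ minimize $\cL$ over $\Theta$, and let $\hth$ be a measurable minimizer of $\widehat\cL^{(m)}$ over $\Theta$. The generalization error is $\cL(\hth)-\cL(\theta^*)$.

For $v\in\R^s$, define the orthant $I(v)=I_1\times\dots\times I_s$, where $I_k$ is $(v_k,\infty)$, $\R$ or $(-\infty,v_k)$ according as $v_k$ is positive, zero or negative. Then $\Phi(I(v))$ is a corner box and $e_m(\one_{I(v)})=\delta_m(\Phi(I(v)))$. The Gaussian tail bound gives
\begin{equation}\label{eq:tail}
\vol\big(\Phi(I(v))\big)=\PP[W\in I(v)]\le e^{-\|v\|_2^2/2}.
\end{equation}
Let $\nu_1$ be Lebesgue measure on $\R$ plus a unit mass at $0$, and let $\nu=\nu_1^{\otimes s}$. The next lemma bounds the error on all of $\cG(A,B)$ by a single random variable.

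\begin{lemma}\label{lem:orthant}
For every $h\in\cG(A,B)$,
\[
|e_m(h)|\le BK_m,\qquad\text{where}\quad K_m=\int_{\R^s}e^{A\|v\|_1}\,|e_m(\one_{I(v)})|\,\nu(\dd v).
\]
\end{lemma}

\begin{proof}
In one dimension, the fundamental theorem of calculus reads
\[
h(w)=h(0)+\int_\R\sgn(v)h'(v)\one_{I(v)}(w)\,\dd v.
\]
Applying it in each coordinate in turn, we get
\begin{equation}\label{eq:rep}
h(w)=\int_{\R^s}Dh(v)\,\one_{I(v)}(w)\,\nu(\dd v),\qquad
Dh(v)=\Big(\prod_{k:\,v_k\ne0}\sgn(v_k)\partial_k\Big)h(v).
\end{equation}
Here $|Dh(v)|\le Be^{A\|v\|_1}$. By~\eqref{eq:tail}, Fubini's theorem applies and yields $e_m(h)=\int Dh(v)\,e_m(\one_{I(v)})\,\nu(\dd v)$. The bound follows.
\end{proof}

We can now prove the theorem of Ouyang, Xiao and Wang.

\begin{theorem}\label{thm:qmc}
Consider the nonlinear heat or Black--Scholes equation with nested scrambled Sobol' points. Suppose that Assumption~\ref{ass:smooth} holds, or only its consequence~\eqref{eq:growth}. Then for every $\varepsilon\in(0,1]$ and every $m\ge1$,
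\[
\E\big[\cL(\hth)-\cL(\theta^*)\big]\le2^{\tau+2}B\,C_{A,\varepsilon}^{\,s}\,m^{-1+\varepsilon},
\qquad
C_{A,\varepsilon}=\frac{1+\int_\R e^{A|v|-\varepsilon v^2/2}\,\dd v}{1-2^{-\varepsilon}}<\infty.
\]
In particular, the mean generalization error is $O(m^{-1+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Since $\widehat\cL^{(m)}(\hth)\le\widehat\cL^{(m)}(\theta^*)$, Lemma~\ref{lem:orthant} and~\eqref{eq:growth} give
\[
\cL(\hth)-\cL(\theta^*)\le e_m\big(G(\cdot;\theta^*)\big)-e_m\big(G(\cdot;\hth)\big)\le2BK_m.
\]
By Tonelli's theorem, Lemma~\ref{lem:box} and~\eqref{eq:tail},
\begin{equation}\label{eq:EK}
\E[K_m]\le\frac{2^{\tau+1}m^{-1+\varepsilon}}{(1-2^{-\varepsilon})^s}\int_{\R^s}e^{A\|v\|_1-\varepsilon\|v\|_2^2/2}\,\nu(\dd v)
=2^{\tau+1}C_{A,\varepsilon}^{\,s}\,m^{-1+\varepsilon}.
\end{equation}
These two estimates prove the theorem.
\end{proof}

The sampling method enters only through Lemma~\ref{lem:box}. If the points satisfy (P1) and have star discrepancy at most $D^*$ almost surely, then $\E|\delta_m(J)|\le\min\{2^sD^*,2\vol(J)\}$. The same argument then proves the general quadrature lemma quoted in~\cite[Lemma~6]{oxw2024}. For independent uniform points, $\E|\delta_m(J)|\le(\vol(J)/m)^{1/2}$, and we obtain the MC rate $O(m^{-1/2})$ under~\eqref{eq:growth}.

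The standing assumption in~\cite{oxw2024} is that $f$ and $g$ are Lipschitz. On its own, this does not imply the QMC rate.

\begin{Proposition}\label{prop:lipschitz}
Consider the heat equation with $d\ge12$, $\mu=0$, $\sigma$ the identity, $[a,b]=[0,1]$ and $T=N=1$. For any architecture and any $R>0$, there are Lipschitz functions $f$ and $g$ such that, with nested scrambled Sobol' points, $\E[\cL(\hth)-\cL(\theta^*)]$ is not $O(m^{-4/5})$.
\end{Proposition}

\begin{proof}
The construction is given in~\ref{app:lipschitz}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The QMC generalization rate of DBDP follows from two bounds on the mean error of a dyadic box, one of order $1/m$ and one of the order of its volume. Their weighted geometric mean is summable over the pieces of an orthant, and the result is integrable against the derivatives of the loss. The unboundedness of the loss thus needs no separate treatment. Our constant grows at least exponentially with $d$, and the argument does not address tractability in the dimension.

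\appendix

\section{Proof of Proposition~\ref{prop:lipschitz}}\label{app:lipschitz}

Here $m\ge2^\tau$ runs over powers of $2$, and $C$ denotes positive constants independent of $m$, $\theta$ and the sample. Besides Khintchine's inequality and the uniform boundedness principle, we use two known facts. The first is Owen's variance bound for scrambled nets~\cite{owen1998}: for every square integrable $h$,
\begin{equation}\label{eq:var}
\E[e_m(h)^2]\le Cm^{-1}\E[h(W)^2],
\end{equation}
where $C$ depends only on $\tau$ and $s$. The second follows from Sobolev embedding and interpolation~\cite[Theorems~4.12 and~5.2]{adams2003}: for smooth $\psi$ on $[0,1]^d$,
\begin{equation}\label{eq:interp}
\|\psi\|_{C^d}\le C\|\psi\|_{H^{2d}}\le C\|\psi\|_{L^2}^{1/2}\|\psi\|_{H^{4d}}^{1/2}.
\end{equation}

\begin{proof}
Write $\xi=\Delta W_{t_0}$, so that $X_{t_0}=\eta$ and $X_{t_1}=\eta+\xi$, and write $\tilde x=(x_2,\dots,x_d)$. Let $V$ be the first coordinate of $\cZ(\eta;\theta)$, and let $M\ge R$ bound $|V|$ on $[0,1]^d\times\Theta$. Put $c=R/2$ and choose $\phi\in C_c^\infty(\R)$ with
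\[
\phi(z)=\big(M^2+1-z^2+(z-c)^4\big)^{1/2}\qquad\text{for }|z|\le M.
\]
On this interval $\phi(z)\phi'(z)+z=2(z-c)^3$. In particular, $\phi'(c)\ne0$.

\emph{Step 1: choice of $g$.} Let $\mathcal B$ be the Banach space of Lipschitz functions of $\tilde x$ that vanish outside $[0,1]^{d-1}$, normed by the Lipschitz constant. We regard them as functions on $\R^d$. Define bounded linear maps from $\mathcal B$ to the integrable random variables by
\[
\Psi_mg=e_m\big(g(\eta+\xi)(\phi'(c)-\xi_1)\big).
\]
We bound their norms from below by Bakhvalov's random sign argument~\cite{bakhvalov1959}. Divide $[0,1]^{d-1}$ into open cubes of side $1/n$, where $n=\lceil(2m)^{1/(d-1)}\rceil$. Let $\beta_l$ be the distance to the complement of the $l$-th cube. The density of $\tilde\eta+\tilde\xi$ is bounded below on $[0,1]^{d-1}$, so $\E[\beta_l(\tilde\eta+\tilde\xi)]\ge n^{-d}/C$.

With independent fair signs, $g=\sum_l\pm\beta_l$ has norm at most $1$. Given the sample, at least $m$ cubes contain no sampled value of $\tilde\eta+\tilde\xi$. Their signs do not affect the sample mean in $\Psi_mg$, and each contributes $\pm\phi'(c)\E[\beta_l(\tilde\eta+\tilde\xi)]$ to the exact mean. Averaging first over these signs, and using symmetry and Khintchine's inequality, we obtain
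\[
\|\Psi_m\|\ge m^{1/2}n^{-d}/C\ge m^{-1/2-1/(d-1)}/C.
\]
As $d\ge12$, we have $m^{3/5}\|\Psi_m\|\to\infty$. The uniform boundedness principle gives one $g\in\mathcal B$ with
\begin{equation}\label{eq:bad}
\sup_m\,m^{3/5}\,\E|\Psi_mg|=\infty.
\end{equation}

\emph{Step 2: choice of $f$.} The function $\bar g(x)=\E[g(x+\xi)]$ has bounded derivatives of all orders. Hence $f(t,x,y,z)=y-\bar g(x)+\phi(z_1)$ is Lipschitz. With $\gamma=g(\eta+\xi)$, the residual~\eqref{eq:H} becomes
\begin{equation}\label{eq:split}
H=\big[\gamma-\bar g(\eta)-\tilde\cZ^\top\tilde\xi\,\big]+\big[\phi(V)-V\xi_1\big].
\end{equation}
Given $\eta$, the first bracket is centred and independent of $\xi_1$. Thus $\cL(\theta)$ equals the second moment of the first bracket plus $M^2+1+r(\theta)$, where $r(\theta)=\int_{[0,1]^d}(V-c)^4\,\dd\eta$. Resetting the output weights of $V$ to $0$ and its output bias to $c$ leaves the first bracket unchanged and makes $r$ vanish. Therefore
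\begin{equation}\label{eq:excess}
\cL(\theta)-\cL(\theta^*)\ge r(\theta).
\end{equation}

\emph{Step 3: optimality of $\hth$.} Fix the sample, and take $\theta=\hth$ and $r=r(\hth)$. Let $\kappa\in\{0,R\}$. For $0\le\lambda\le1$, we can replace $V$ by $(1-\lambda)V+\lambda\kappa$ within $\Theta$, changing only its output weights and bias. The derivative of the empirical risk at $\lambda=0$ is nonnegative, so
\[
S=H\,(\phi'(V)-\xi_1)(\kappa-V)
\]
has nonnegative sample mean. By~\eqref{eq:split}, its exact mean is $2\int(V-c)^3(\kappa-V)\,\dd\eta$. H\"older's inequality then gives $e_m(S)\ge-Cr^{3/4}$. Now decompose
\[
S=(\kappa-c)\,\gamma\,(\phi'(c)-\xi_1)+\gamma\psi_1+\gamma\xi_1\psi_2+S_0,
\]
where
\[
\psi_1=\phi'(V)(\kappa-V)-\phi'(c)(\kappa-c),\quad \psi_2=V-c,\quad S_0=(H-\gamma)(\phi'(V)-\xi_1)(\kappa-V).
\]
The term $S_0$ involves only smooth functions. As in Lemma~\ref{lem:growth}, it lies in a fixed class $\cG(A,B)$, so $|e_m(S_0)|\le CK_m$.

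The functions $\psi_1,\psi_2$ of $\eta$ are bounded by $C|V-c|$, so their $L^2$ norms are at most $Cr^{1/4}$. Their $H^{4d}$ norms are bounded uniformly on $\Theta$. By~\eqref{eq:interp}, they belong to $\cG(0,Cr^{1/8})$ as functions of $w$. Multiplying their representations~\eqref{eq:rep} by $\gamma$ and $\gamma\xi_1$, we find
\[
|e_m(\gamma\psi_1+\gamma\xi_1\psi_2)|\le Cr^{1/8}K_m',\qquad
K_m'=\sum_{\zeta\in\{\gamma,\gamma\xi_1\}}\int|e_m(\zeta\one_{I(v)})|\,\nu(\dd v).
\]
The Cauchy--Schwarz inequality and~\eqref{eq:tail} show that $\zeta\one_{I(v)}$ has Gaussian $L^2$ norm at most $Ce^{-\|v\|_2^2/8}$. By~\eqref{eq:var} and Minkowski's inequality, $\E[(K_m')^2]\le C/m$. Since $\kappa-c$ takes both values $\pm c$, we conclude that
\[
|\Psi_mg|\le C\big(r^{3/4}+K_m+r^{1/8}K_m'\big).
\]
Take expectations, and apply~\eqref{eq:EK} with $\varepsilon=2/5$ together with the Jensen and Cauchy--Schwarz inequalities. This gives
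\[
\E|\Psi_mg|\le C\big((\E r)^{3/4}+m^{-3/5}+(\E r)^{1/8}m^{-1/2}\big).
\]
If the mean generalization error were $O(m^{-4/5})$, then $\E r=O(m^{-4/5})$ by~\eqref{eq:excess}. The right-hand side would be $O(m^{-3/5})$, contradicting~\eqref{eq:bad}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{pardoux92} E.~Pardoux, S.~Peng, Backward stochastic differential equations and quasilinear parabolic partial differential equations, in: Stochastic Partial Differential Equations and Their Applications, Springer, 1992, pp.~200--217.

\bibitem{han2018} J.~Han, A.~Jentzen, W.~E, Solving high-dimensional partial differential equations using deep learning, Proc. Natl. Acad. Sci. USA 115 (2018) 8505--8510.

\bibitem{hure2020} C.~Hur\'e, H.~Pham, X.~Warin, Deep backward schemes for high-dimensional nonlinear PDEs, Math. Comp. 89 (2020) 1547--1579.

\bibitem{oxw2024} D.~Ouyang, J.~Xiao, X.~Wang, Generalization error analysis of deep backward dynamic programming for solving nonlinear PDEs, arXiv:2407.14566 (2024).

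\bibitem{xiao2023} J.~Xiao, F.~Fu, X.~Wang, Deep learning based on randomized quasi-Monte Carlo method for solving linear Kolmogorov partial differential equation, arXiv:2310.18100 (2023).

\bibitem{sobol1973} I.~M. Sobol', Calculation of improper integrals using uniformly distributed sequences, Soviet Math. Dokl. 14 (1973) 734--738.

\bibitem{owen2006} A.~B. Owen, Halton sequences avoid the origin, SIAM Rev. 48 (2006) 487--503.

\bibitem{owh2023} D.~Ouyang, X.~Wang, Z.~He, Quasi-Monte Carlo for unbounded integrands with importance sampling, arXiv:2310.00650 (2023).

\bibitem{he2023} Z.~He, Z.~Zheng, X.~Wang, On the error rate of importance sampling with randomized quasi-Monte Carlo, arXiv:2203.03220 (2022).

\bibitem{liu2024} Y.~Liu, Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis, arXiv:2405.05181 (2024).

\bibitem{hlawka1961} E.~Hlawka, Funktionen von beschr\"ankter Variation in der Theorie der Gleichverteilung, Ann. Mat. Pura Appl. 54 (1961) 325--333.

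\bibitem{zaremba1968} S.~K. Zaremba, Some applications of multidimensional integration by parts, Ann. Polon. Math. 21 (1968) 85--96.

\bibitem{hsw2004} F.~J. Hickernell, I.~H. Sloan, G.~W. Wasilkowski, On tractability of weighted integration over bounded and unbounded regions in $\R^s$, Math. Comp. 73 (2004) 1885--1901.

\bibitem{niederreiter1992} H.~Niederreiter, Random Number Generation and Quasi-Monte Carlo Methods, SIAM, Philadelphia, 1992.

\bibitem{owen1995} A.~B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, 1995, pp.~299--317.

\bibitem{owen1998} A.~B. Owen, Scrambling Sobol' and Niederreiter--Xing points, J. Complexity 14 (1998) 466--489.

\bibitem{adams2003} R.~A. Adams, J.~J.~F. Fournier, Sobolev Spaces, 2nd ed., Academic Press, 2003.

\bibitem{bakhvalov1959} N.~S. Bakhvalov, On the approximate calculation of multiple integrals, J. Complexity 31 (2015) 502--516 (Russian original 1959).

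\end{thebibliography}

\end{document}
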